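\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{High-dimensional Newton's Problem\\ of Minimal Resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dimension two, the best symmetric body in Newton's problem of
minimal resistance is also the best convex body. In dimension three
this is false: Newton's body of revolution is not optimal among
convex bodies, and the optimal shape is unknown. We show that in high
dimension Newton's curve becomes the exact answer again, on a large
class of bases. The curve defines a body with homothetic sections over
any polytope circumscribed about a ball. We prove that: (i) over the
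cube, in all sufficiently large dimensions, this body is the unique
minimizer among all convex bodies, for every height; (ii) the same
holds over a high-dimensional product of circumscribed polytopes,
taken from any fixed finite list, if and only if the inscribed ball
touches each facet at its centroid; (iii) a condition on the dimension
is necessary, because (i) fails for tall bodies of dimensions
$3,4,\ldots,8$.
\end{abstract}

\begin{center}
{\bf Mathematics Subject Classification:} 49Q10 (49K30, 52A40, 76G25).
\end{center}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Newton's aerodynamical problem asks for the body, of given base and
height, that meets the least resistance in a rarefied medium. For
convex bodies of revolution the answer was given by Newton in dimension
$d=3$, and it is known in every dimension \cite{TP}. The case $d=2$ is
studied in detail by Silva and Torres \cite{ST}. There the optimal
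convex body is a triangle or a trapezium, and nothing is gained by
dropping the symmetry.

Buttazzo and Kawohl \cite{BK} posed the problem for all convex bodies.
A minimizer exists for every convex base \cite{BFK}, but over the disc
it is not Newton's body \cite{BrFK}. Later results include: optimal or
locally optimal bodies within special classes \cite{LP,LZ}; numerical
solutions \cite{LO,W}; the non-optimality of several conjectured shapes
\cite{LWZ}; properties of the boundary values and of the singular set
of a minimizer \cite{P1,P2}; and a description of the bases over which
the flat surface is a local minimum \cite{PP}. A recent survey is
\cite{B}. The published work known to us does not identify a minimizer
among all convex bodies for any base when $d\ge3$.

Our starting point is that the base of the two-dimensional problem, a
segment, is a cube as well as a ball. Both sets are circumscribed about
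the unit ball. For this reason Newton's curve defines, over both, a
body with homothetic sections and with the same resistance per unit
area. (Such bodies are a classical trial class in hypersonic
aerodynamics, see \cite{M}.) We ask whether the result of dimension two
survives for the cube. It fails for $3\le d\le8$
(Theorem~\ref{th:low}). Our main result (Theorem~\ref{th:main}) is that
it holds again in all large dimensions: Newton's body is the unique
minimizer among all convex bodies, with a threshold on $d$ that does
not depend on the height. More generally, we determine exactly which
high-dimensional products of given circumscribed polytopes have this
property. The dependence on the dimension recalls that of minimal cones
\cite{S,BDG}, and the instability is detected, as it is there, by a
Hardy inequality.

In \cite{TP,ST} global optimality follows by integrating a pointwise
inequality. We do the same along the rays of the base. Without symmetry
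an error term appears, which measures the difference between the slope
of a competitor and its radial derivative. The main step is to prove,
by convexity, that the integral of this error is at most
$O(d^{-1/2}\ln d)$ times the integral of a positive term in the same
inequality.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Convex and homothetic problems}

Let $n=d-1\ge2$, let the base $\Omega\subset\mathbb{R}^n$ be a convex
body, and let $H>0$. The \emph{convex problem} is
\begin{equation}
\label{eq:P}
\begin{gathered}
R[w]=\frac1{|\Omega|}\int_\Omega f(|\nabla w|)\,dx\longrightarrow\min\,,
\qquad f(u)=\frac1{1+u^2}\,,\\
w:\operatorname{int}\Omega\to[0,H]\ \text{ convex}\,.
\end{gathered}
\end{equation}

A polytope $\Omega$ is \emph{circumscribed} if it contains the unit
ball and every facet $F$ touches this ball. The point of contact $o_F$
is then also the outer unit normal of $F$. We call $\Omega$
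\emph{balanced} if, in addition, each $o_F$ is the centroid of $F$.
The segment $[-1,1]$ and all regular polygons and polytopes of inradius
one are balanced. The centroid of a balanced polytope is the origin,
because $\sum_F|F|\,o_F=0$. It follows that a Cartesian product of
circumscribed polytopes, which is always circumscribed, is balanced if
and only if all its factors are.

From now on $\Omega$ is a circumscribed polytope. We write $|x|$ for the
Euclidean norm, $\|x\|=\max_F x\cdot o_F$ for the gauge of $\Omega$,
$\av{\cdot}$ for the mean value over $y\in\partial\Omega$, and
$\av{\cdot}_F$ for the mean value over $F$. Since all facets are at
distance one from the origin,
\begin{equation}
\label{eq:polar}
R[w]=n\int_0^1\av{f(|\nabla w(\rho y)|)}\rho^{n-1}\,d\rho\,.
\end{equation}

The \emph{homothetic problem} is the restriction of \eqref{eq:P} to
functions $w(x)=W(\|x\|)$. For these
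$R=n\int_0^1f(W')\rho^{n-1}d\rho$, exactly as for bodies of revolution.
Its solution is Newton's curve \cite{TP}:
\begin{equation}
\label{eq:newton}
W(\rho)=0\quad(\rho\le\rho_0)\,,\qquad
W(\rho)=\int_{\rho_0}^\rho c(t)\,dt\quad(\rho_0\le\rho\le1)\,,
\end{equation}
where the slope $c=c(\rho)\ge1$ is defined by
\begin{equation}
\label{eq:slope}
m:=-f'(c)=\frac{2c}{(1+c^2)^2}=\frac12\left(\frac{\rho_0}{\rho}\right)^{n-1},
\end{equation}
and $\rho_0\in(0,1)$ is the unique number for which $W(1)=H$. We call
$\hat w(x)=W(\|x\|)$ \emph{Newton's body} over $\Omega$. By
\eqref{eq:slope}, the function $\rho^n(f(c)+mc)-\rho^{n-1}mW$ has
derivative $n\rho^{n-1}f(c)$ and equals $\rho_0^n$ at $\rho_0$. Hence
\begin{equation}
\label{eq:value}
R[\hat w]=\frac{1+3U^2-2UH}{(1+U^2)^2}\,,\qquad U=c(1)\,.
\end{equation}

\begin{remark}
For $n=1$ and $\Omega=[-1,1]$ the two problems have the same minimum.
Indeed, the mean of $|w'|$ is at most $H$. Jensen's inequality for the
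convex envelope of $f$ on $[0,\infty)$ gives $R[w]\ge1-H/2$ if $H\le1$,
and $R[w]\ge f(H)$ if $H\ge1$. These are the values found in \cite{ST}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{General results for all dimensions}
\label{sec:gen}

We begin with a necessary condition.

\begin{proposition}
\label{pr:nec}
If $\hat w$ is a minimizer of \eqref{eq:P} for some $H>0$, then $\Omega$
is balanced.
\end{proposition}

\begin{proof}
Suppose that a facet $F$ has centroid $o_F+\theta$ with $\theta\ne0$.
Then $\theta\perp o_F$. Put $p=x\cdot o_F$, take
$\beta\in C_c^\infty(\rho_0,1)$ with $\int\beta=1$, and define the
convex functions
\begin{gather*}
V_\varepsilon(x)=\max_{\rho_0\le t\le1}
\bigl[W(t)+c(t)(p-t)+\varepsilon\beta(t)\,\theta\cdot x\bigr]_+\,,\\
w_\varepsilon(x)=\max\Bigl\{V_\varepsilon(x),\ \max_{F'\ne F}W(x\cdot o_{F'})\Bigr\}\,.
\end{gather*}
We have $V_0=W(p)$ and $w_0=\hat w$. Let $J\subset(\rho_0,1)$ be a
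compact interval with the support of $\beta$ in its interior. The
derivative $c'$ has a positive lower bound on $[\rho_0,1]$. So, for
small $|\varepsilon|$, we have $V_\varepsilon=W(p)$ when $p\notin J$,
and $V_\varepsilon=W(p)+O(\varepsilon)$ when $p\in J$. In particular
$w_\varepsilon$ is admissible. For $p\in J$ every maximizing $t$ is
interior and satisfies
$c'(t)(t-p)=\varepsilon\beta'(t)\,\theta\cdot x$. Therefore
\[
|\nabla V_\varepsilon|=|c(t)o_F+\varepsilon\beta(t)\theta|
=c(p)+\varepsilon\beta'(p)\,\theta\cdot x+O(\varepsilon^2)\,.
\]
The function that attains the maximum in $w_\varepsilon$ changes with
$\varepsilon$ only on a set of measure $O(\varepsilon)$. On that set both
$|\nabla w_\varepsilon|$ and $|\nabla\hat w|$ equal
$c(\|x\|)+O(\varepsilon)$. Integrating over the cone spanned by $F$, and
using \eqref{eq:slope}, we get
\begin{align*}
|\Omega|\bigl(R[w_\varepsilon]-R[\hat w]\bigr)
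&=-\varepsilon|F|\,|\theta|^2\int_{\rho_0}^1m\,\beta'(\rho)\rho^n\,d\rho+O(\varepsilon^2)\\
&=\tfrac12\,\varepsilon\rho_0^{n-1}|F|\,|\theta|^2+O(\varepsilon^2)\,.
\end{align*}
This is negative for small $\varepsilon<0$.
\end{proof}

We now prepare the comparison of $\hat w$ with an arbitrary admissible
function. For $\rho<\rho_0$ put $c=1$ and $m=\frac12$ (so there
$c\ne W'$). Define
\[
\ell=\frac{\rho_0}n\,,\qquad
L(\rho)=W(\rho)+\frac{\min\{\rho,\rho_0\}}n\,,\qquad
N=\frac{c\rho}L\,,\qquad\omega=\frac WL\in[0,1)\,.
\]
The function $L$ will be the unit of height on the shell
$\|x\|=\rho$. As radial variable we often use
\[
\lambda(\rho)=\int_0^\rho2mc\,(t/\rho_0)^{n-1}dt=
\begin{cases}
\ell\,(\rho/\rho_0)^n&\text{if }\rho\le\rho_0\,,\\
L(\rho)&\text{if }\rho\ge\rho_0\,.
\end{cases}
\]
Both $L-W$ and $\lambda/L$ are nondecreasing, and \eqref{eq:polar} gives
\begin{equation}
\label{eq:diff}
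R[w]-R[\hat w]=\frac{n\rho_0^{n-1}}2\int_0^{\lambda(1)}
\av{\frac{f(|\nabla w(\rho y)|)-f(W')}{mc}}d\lambda\,.
\end{equation}
We shall need the bounds
\begin{equation}
\label{eq:scale}
\frac n3\le N\le n\,,\qquad b:=\frac{1-c^{-2}}2\ge\frac\omega6\,.
\end{equation}
For $\rho\le\rho_0$ they hold because $N=n$ and $b=\omega=0$. For
$\rho>\rho_0$, \eqref{eq:slope} gives
\[
\frac{\rho c'}c=(n-1)\frac{1+c^2}{3c^2-1}\in\left[\frac{n-1}3,\,n-1\right].
\]
Since $L'=c$, it follows that $\frac n3L'\le(c\rho)'\le nL'$, and the
first bound is obtained by integration. Then
$d\ln c/d\ln L=\rho c'/(cN)\ge\frac16$. Thus
$c^{-2}\le(\ell/L)^{1/3}=(1-\omega)^{1/3}\le1-\omega/3$, which is the
second bound.

Let $w$ be admissible. For $0<\rho<1$ put
\[
z(y)=\frac{w(\rho y)-W(\rho)}{L(\rho)}\,,\qquad
q=\nabla z(y)=\frac Nc\,\nabla w(\rho y)\,.
\]
The function $z$ is convex in a neighbourhood of $\Omega$, and
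$z\ge-\omega>-1$. For almost every $\rho$ it is differentiable at almost
every point of $\partial\Omega$, and statements involving $q$ are
understood in this sense. Define
\[
g(z)=\left(1-\frac z{12}\right)_+,\qquad G(z)=\int_0^zg(t)\,dt\,,\qquad
\zeta=1-g(z)=\min\left\{\frac z{12},1\right\}.
\]
For $z\ge-1$ one has
\begin{equation}
\label{eq:g}
0\le g\le\tfrac{13}{12}\,,\quad-2\le G\le z\,,\quad
G-zg=6\zeta^2\,,\quad\min\{|z|,1\}\le12|\zeta|\,.
\end{equation}
Finally, let $S=\{y\in\partial\Omega:|q|\ge N/10\}$, let $S^c$ be its
complement in $\partial\Omega$, and set
\[
\Gamma=
\begin{cases}
|q|-y\cdot q&\text{on }S\,,\\
\frac15|q|-y\cdot q&\text{on }S^c\,,
\end{cases}
\qquad
\Theta=
\begin{cases}
\zeta^2+\zeta&\text{if }\rho<\rho_0\,,\\
\zeta^2&\text{if }\rho\ge\rho_0\,.
\end{cases}
\]
Since $z\ge0$ for $\rho<\rho_0$, we have $0\le\Theta\le2$, and $\Theta$
vanishes only where $w=\hat w$. The next result plays the role of the
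maximality condition in \cite{TP,ST}. In it $\Theta$ is the positive term
and $\Gamma$ is the error.

\begin{proposition}
\label{pr:point}
For almost all $\rho\in(0,1)$ and $y\in\partial\Omega$,
\begin{equation}
\label{eq:point}
\frac{f(|\nabla w(\rho y)|)-f(W')}{mc}
+\frac{\partial}{\partial\lambda}\bigl(\lambda G(z)\bigr)
\ \ge\ \Theta-\frac{g(z)}N\,\Gamma+\frac\omega{20}\one_{S^c}\,,
\end{equation}
where the derivative is taken with $y$ fixed.
\end{proposition}

\begin{proof}
Put $u=|\nabla w|/c=|q|/N$. A direct computation and \eqref{eq:scale}
give
\[
\frac{f(cu)-f(c)}{mc}=\mathcal{E}-(u-1)\,,\qquad
\mathcal{E}=\frac{(u-1)^2(u+b)}{c^{-2}+u^2}
\ge\frac{(u-1)^2}{1+u^2}\left(u+\frac\omega6\right).
\]
For $\rho>\rho_0$ we have $\lambda\,\partial z/\partial\lambda=y\cdot q/N-1-z$,
so the left-hand side of \eqref{eq:point} equals
\[
\Delta:=\mathcal{E}-\zeta(u-1)+6\zeta^2-\frac gN\bigl(|q|-y\cdot q\bigr)\,.
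\]
For $\rho<\rho_0$ we have $f(W')=f(c)+mc$ and
$\lambda\,\partial z/\partial\lambda=(y\cdot q-z)/n$. The left-hand side
is then $\Delta-\zeta+(1-\frac1n)zg$. Here $zg=12\zeta(1-\zeta)\ge0$, so
this is at least $\Delta+\zeta-2\zeta^2$. In both cases it suffices to
prove
\begin{equation}
\label{eq:Delta}
\Delta\ge3\zeta^2-\frac gN\,\Gamma+\frac\omega{20}\one_{S^c}\,.
\end{equation}

If $\frac1{10}\le u\le3$, then $\mathcal{E}\ge(u-1)^2/11$, and so
$\mathcal{E}-\zeta(u-1)\ge-3\zeta^2$. If $u\ge3$, then
$\mathcal{E}\ge u-2$, and so
\[
\mathcal{E}-\zeta(u-1)\ge(1-\zeta)(u-2)-\zeta\ge1-2\zeta\ge-\zeta^2\,.
\]
This proves \eqref{eq:Delta} on $S$. If $u<\frac1{10}$, then
$\mathcal{E}\ge\frac45u+\frac2{15}\omega$. Using $g+\zeta=1$ we obtain
\[
\Delta=\mathcal{E}-u+\zeta+6\zeta^2+\frac gN\,y\cdot q
\ge\frac{2\omega}{15}+\zeta\left(1-\frac u5\right)+6\zeta^2-\frac gN\,\Gamma\,.
\]
Since $\zeta\ge-\omega/12$ and $\frac2{15}-\frac1{12}=\frac1{20}$, this
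proves \eqref{eq:Delta} on $S^c$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Low-dimensional problem}
\label{sec:low}

For tall bodies we use the limit functional of \cite{LWZ},
\[
R_\infty[w]=\frac1{|\Omega|}\int_\Omega\frac{dx}{|\nabla w|^2}\ \ge\ H^2R[Hw]\,,
\qquad0\le w\le1\,.
\]
Put $\alpha=(n+2)/3>1$, and let $H\to\infty$. Then $U\ge H$ tends to
infinity, and \eqref{eq:slope} shows that $c(\rho)/U\to\rho^{\alpha-1}$
for each $\rho>0$. Hence $H/U\to1/\alpha$, and by \eqref{eq:value}
\begin{equation}
\label{eq:limit}
\lim_{H\to\infty}H^2R[\hat w]=\frac n{\alpha^3}=R_\infty\bigl[\|x\|^\alpha\bigr]\,.
\end{equation}

Now let $\Omega=[-1,1]^n$. We replace the cubical sections of
$\|x\|^\alpha$ by boxes. Take $\varphi\in C_c^\infty(0,1)$, and for
$0\le t\le1$ put
\[
r=t^{1/\alpha}\,,\qquad r_1=r+\varepsilon\varphi(r)\,,\qquad
r_2=r-\varepsilon\varphi(r)\,,\qquad r_j=r\quad(j\ge3)\,.
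\]
For small $\varepsilon$ each $r_j$ is an increasing concave function of
$t$ that maps $[0,1]$ onto itself. Thus
$w_\varepsilon(x)=\max_jr_j^{-1}(|x_j|)$ is convex, with values in
$[0,1]$, and
\[
R_\infty[w_\varepsilon]=\int_0^1\sum_j\dot r_j^{\,3}\prod_{i\ne j}r_i\,dt\,.
\]
We expand in $\varepsilon$ and take $r$ as the variable of integration.
Since $r^{n-1}\dot r^2=\alpha^{-2}r^{\alpha-1}$, we get
$R_\infty[w_\varepsilon]=n/\alpha^3+\varepsilon^2Q/\alpha^2+O(\varepsilon^4)$,
where
\begin{align*}
Q&=\int_0^1\Bigl(6r^{\alpha-1}\varphi'^2-6r^{\alpha-2}\varphi\varphi'
-(n-2)r^{\alpha-3}\varphi^2\Bigr)dr\\
&=\int_0^1\Bigl(6r^{\alpha-1}\varphi'^2-2r^{\alpha-3}\varphi^2\Bigr)dr\,.
\end{align*}
The substitution $\varphi(r)=r^{1-\alpha/2}\psi(\ln r)$ gives
\begin{equation}
\label{eq:Q}
Q=6\int_{-\infty}^0\left(\psi'(t)^2+\frac{(n-4)^2-12}{36}\,\psi(t)^2\right)dt\,.
\end{equation}
For $2\le n\le7$ the coefficient of $\psi^2$ is negative. Then $Q<0$ if
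$\psi$ is a sufficiently dilated bump function, and so
$R_\infty[w_\varepsilon]<n/\alpha^3$ for some $\varepsilon$. By
\eqref{eq:limit}, $R[Hw_\varepsilon]<R[\hat w]$ for all large $H$. We
have proved the following.

\begin{theorem}
\label{th:low}
Let $\Omega=[-1,1]^n$ with $2\le n\le7$, that is, $3\le d\le8$. For all
sufficiently large $H$, Newton's body is not a minimizer of
\eqref{eq:P}.
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{High-dimensional problem}
\label{sec:high}

Fix a finite family $\mathcal{P}$ of balanced polytopes, and let
\[
\Omega=P_1\times\cdots\times P_k\subset\mathbb{R}^n\,,\qquad P_i\in\mathcal{P}\,.
\]
The cube corresponds to $\mathcal{P}=\{[-1,1]\}$. In this section $C$
denotes positive constants that depend \emph{only on $\mathcal{P}$}, and
$n$ is assumed larger than such a constant. Nothing depends on $H$ or on
the admissible function $w$, for which we keep the notation of
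\S\ref{sec:gen}.

We write vectors in blocks, $y=(y_1,\ldots,y_k)$. Clearly
$n/C\le k\le n$, and $|x|\le C\sqrt n\,\|x\|$ for all $x$. A facet $F$ of
$\Omega$ is obtained by replacing one factor $P_i$ by one of its facets
$E$, which is a point if $P_i$ is a segment. We then say that $F$ has
\emph{type} $i$. There are at most $C$ facets of each type, and
\begin{equation}
\label{eq:area}
\frac1{Cn}\le\frac{|F|}{|\partial\Omega|}=\frac{|E|}{n|P_i|}\le\frac Cn\,.
\end{equation}

We shall estimate $\Gamma$ by evaluating the tangent planes of $z$ at
points that lie deep inside the facets. Choose $\kappa\in(0,\frac12]$
such that every facet $E$ of a member of $\mathcal{P}$ contains, in its
own hyperplane, the ball of radius $2\kappa$ about its centroid. Put
$\eta=\kappa^2/24$. For $F$ of type $i$ let
\[
T_F=\Bigl\{y\in o_F+(1-\eta)(F-o_F):\ \sum_{j\ne i}|y_j|^2\le4\Bigr\}\,,
\]
and let $T_i$ be the convex hull of the sets $T_F$ with $F$ of type $i$.
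Then
\begin{gather}
\label{eq:T1}
o_F+\xi\in T_F\quad\text{if }\xi\perp o_F\text{ and }|\xi|\le\kappa\,,\\
\label{eq:T2}
y\in T_i\quad\text{if }\|y\|\le1-2\eta\text{ and }|y|\le2\,.
\end{gather}
The first property is clear. For the second it is enough to see that the
convex hull of the shrunken facets of $P_i$ contains $(1-2\eta)P_i$.
Given a unit vector $\theta$, let $x$ maximize $\theta\cdot x$ on $P_i$,
and let $E$ be a facet containing $x$. As $\theta\cdot x\ge1$, we have
$\theta\cdot\bigl((1-\eta)x+\eta o_E\bigr)\ge(1-2\eta)\,\theta\cdot x$,
which proves the inclusion.

On each shell we consider the numbers
\begin{gather*}
a_i=\bigl(\max_{T_i}z\bigr)_+\,,\qquad
\sigma^2=\av{\min\{z^2,1\}}\,,\qquad
\tau=\frac1n\sum_{i:\,a_i>3}a_i\,,\\
s=\frac1L\max_{|\xi|\le1/5}w(\rho\xi)\,.
\end{gather*}
We use Gr\"unbaum's inequality for log-concave densities (see
\cite{LV}): \emph{a half-space that contains the barycenter of a
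log-concave probability density has probability at least $1/e$.}

\begin{proposition}
\label{pr:test}
\begin{itemize}
\item[(i)] Let $q\ne0$, let $F$ be a facet of type $i$ with
$q\cdot o_F=\|q\|$, and let $v=q-\|q\|o_F$. Then there exists
$y'\in T_i$ with $q\cdot y'\ge|q|+\eta|v|$.
\item[(ii)] For $j=1,2$,
\[
\frac1n\sum_{i=1}^k\min\{a_i,1\}^j\le C\av{\min\{|z|,1\}^j}\,.
\]
\end{itemize}
\end{proposition}

\begin{proof}
(i) If $|v|\le\kappa|q|/2$, then
$|q|-\|q\|=|v|^2/(|q|+\|q\|)\le\kappa|v|/2$. By \eqref{eq:T1} we can take
$y'=o_F+\kappa v/|v|$, or $y'=o_F$ if $v=0$. Otherwise
$\|q\|\le(1-\kappa^2/8)|q|=(1-3\eta)|q|$, and by \eqref{eq:T2} we can
take $y'=(1+\eta)q/|q|$.

(ii) Suppose $a_i>0$. By convexity $a_i=z(y')$ with $y'\in T_F$ for some
facet $F$ of type $i$. Let $I$ be one of the $k$ factors of $F$,
translated so that its centroid is the origin, and let
$\xi\in(1-\eta)I$ be the corresponding block of $y'-o_F$. Let
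$\Phi(\theta)$ be the logarithm of the mean of $e^{\theta\cdot x}$ over
$I$. Then $\nabla\Phi$ is a diffeomorphism from the span of $I$ onto the
relative interior of $I$, and $\Phi(0)=0$, $\nabla\Phi(0)=0$. There are
finitely many possible $I$, so $\xi=\nabla\Phi(\theta)$ with
$|\theta|\le C|\xi|$. With respect to the uniform probability on $I$, the
density $e^{\theta\cdot x-\Phi(\theta)}$ has barycenter $\xi$ and mean
square $e^{\Phi(2\theta)-2\Phi(\theta)}\le e^{C|\xi|^2}$.

The product of these densities is a log-concave density $\pi$ on $F$
with barycenter $y'$, and
$\av{\pi^2}_F\le e^{C|y'-o_F|^2}\le C$. By convexity, $z\ge a_i$ on the
intersection of $F$ with a half-space that contains $y'$. The
inequalities of Gr\"unbaum and Cauchy--Schwarz give
\[
e^{-2}\le\av{\pi\one_{\{z\ge a_i\}}}_F^2\le C\av{\one_{\{z\ge a_i\}}}_F\,.
\]
Hence $\min\{a_i,1\}^j\le C\av{\min\{|z|,1\}^j}_F$. Different values of
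$i$ give different facets, so we conclude by \eqref{eq:area}.
\end{proof}

We come to the main estimate. The error $\Gamma$ enters \eqref{eq:point}
with a factor of order $1/n$. What matters is that the bound below is
quadratic for small $z$, with a constant that is $o(n)$.

\begin{proposition}
\label{pr:shell}
For almost every $\rho\in(0,1)$,
\begin{equation}
\label{eq:shell}
\av{g(z)\bigl(\Gamma-s\one_{S^c}\bigr)}\le C\sqrt n\,(\sigma^2+\tau)\,.
\end{equation}
\end{proposition}

\begin{proof}
On each facet $F$ define the constants
\[
\sigma_F^2=\av{\min\{z^2,1\}}_F\,,\qquad
\mu=\max\{z(o_F),-2\sigma_F\}\,,\qquad D_i=a_i+2\sigma_F\,.
\]
The mean of $\sigma_F^2$ over $\partial\Omega$ is $\sigma^2$. Also
$\mu\ge-\omega$ and $a_i-\mu\le D_i$. By Proposition~\ref{pr:test}(ii),
\begin{equation}
\label{eq:sum}
\sum_{i:\,a_i\le3}a_i^2\le Cn\sigma^2\,.
\end{equation}

At a point $y\in S^c$ take $\xi=q/(5|q|)$, or $\xi=0$ if $q=0$. By
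convexity,
\[
\Gamma=q\cdot(\xi-y)\le z(\xi)-z(y)\le s-\omega-z(y)\le s+\mu-z(y)\,.
\]
On $S$ put $\Lambda=\Gamma+z-\mu$. Then on all of $\partial\Omega$
\begin{equation}
\label{eq:split}
g(z)\bigl(\Gamma-s\one_{S^c}\bigr)\le g(z)(\mu-z)+g(z)\Lambda_+\one_S\,.
\end{equation}

\emph{The first term of \eqref{eq:split}.} Let $F$ have type $i$, so
that $\mu\le a_i$. If $a_i>3$, then $g(z)(\mu-z)\le2a_i$. We claim that
\begin{equation}
\label{eq:first}
\av{g(z)(\mu-z)}_F\le CD_i^2\qquad\text{if }a_i\le3\,.
\end{equation}
Suppose first that $\mu=-2\sigma_F>z(o_F)$. Then $\sigma_F<\frac12$, so
$\av{g(z)}_F\ge\frac{11}{12}(1-\sigma_F^2)\ge\frac{11}{16}$. Also
$\av{-zg(z)}_F\le\frac{13}{12}\sigma_F$. The left-hand side of
\eqref{eq:first} is therefore at most
$(-\frac{11}8+\frac{13}{12})\sigma_F\le0$.

Suppose now that $\mu=z(o_F)$. Let $\mu+h$ be an affine function on $F$
that supports $z$ at $o_F$. Since $o_F$ is the centroid, $\av h_F=0$. By
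\eqref{eq:T1}, $\kappa|\nabla h|\le a_i-\mu$. The blocks of a uniform
point of $F$ are independent and bounded, so
$\av{h^2}_F\le C|\nabla h|^2\le CD_i^2$. Considering $z\le12$ and $z>12$
separately, we see that
\[
g(z)(\mu-z)\le-\min\{z-\mu,1\}+C\bigl(\min\{z^2,1\}+\mu^2\bigr)\,.
\]
Moreover $\min\{z-\mu,1\}\ge\min\{h,1\}\ge h-h^2$ and $|\mu|\le D_i$.
Taking the mean gives \eqref{eq:first}. By \eqref{eq:area} and
\eqref{eq:sum}, the first term of \eqref{eq:split} has mean at most
$C(\sigma^2+\tau)$.

\emph{The second term of \eqref{eq:split}.} For $y\in S\cap F$, let $F'$
be the first facet, in a fixed order, with $q\cdot o_{F'}=\|q\|$. Let
now $i$ denote the type of $F'$, and let $v=q-\|q\|o_{F'}$.
Proposition~\ref{pr:test}(i) and the inequality
$z(y')\ge z(y)+q\cdot(y'-y)$ give
\begin{equation}
\label{eq:key}
\Gamma+z(y)\le a_i-\eta|v|\,.
\end{equation}
We need only consider points with $\Lambda>0$. At these
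\begin{equation}
\label{eq:pos}
\Lambda\le D_i\,,\qquad|v|\le D_i/\eta\,,\qquad|q|\ge n/30\,.
\end{equation}
We divide them into three classes. By an \emph{$i$-fibre} of $F$ we mean
a subset obtained by fixing all blocks except $y_i$. It is a copy of
$P_i$ if $F$ is not of type $i$, and a copy of a facet of $P_i$
otherwise.

(a) \emph{Points with $a_i>3$.} Here $\Lambda\le2a_i$. Fix such an $i$.
The facets $F$ of type $i$ contribute at most $Ca_i/n$ to the mean. Let
$F$ be of another type. On an $i$-fibre the sublevel sets of $z$ are
convex subsets of $P_i$, so their perimeters are at most $C$. The coarea
formula gives
\[
\av{g(z)|q_i|}_F\le C\int_{-1}^{12}g(t)\,dt\le C\,.
\]
At the points under consideration
$|q_i|\ge\|q\|\ge|q|/(C\sqrt n)\ge\sqrt n/C$. Their contribution to the
mean over $F$ is thus at most $Ca_i/\sqrt n$. Summing over $i$, class (a)
contributes at most $C\sqrt n\,\tau$.

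(b) \emph{Points with $a_i\le3$ and $F'=F$.} Here $D_i\le5$. The vector
$\xi=v/(|q|+\|q\|)$ satisfies $q\cdot(o_F+\xi)=|q|$. By \eqref{eq:pos},
$\vartheta:=|\xi|/\kappa\le CD_i/n\le1$. Convexity and \eqref{eq:T1} give
\[
\Gamma+z(y)\le z(o_F+\xi)\le(1-\vartheta)\mu+\vartheta a_i\,.
\]
So $\Lambda\le\vartheta D_i\le CD_i^2/n$. By \eqref{eq:area} and
\eqref{eq:sum}, class (b) contributes at most $C\sigma^2$.

(c) \emph{Points with $a_i\le3$ and $F'\ne F$.} We show that these points
lie in a thin layer next to $F'$. By \eqref{eq:pos},
$\|q\|\ge|q|-|v|\ge n/60$. Also
\[
\Gamma=|q|-y\cdot q\ge\|q\|\,(1-y\cdot o_{F'})-|y|\,|v|\,.
\]
With \eqref{eq:key}, \eqref{eq:pos} and $|y|\le C\sqrt n$, this gives
\begin{equation}
\label{eq:layer}
1-y\cdot o_{F'}\le\frac Cn\Bigl(\sqrt n\,D_i+\max\{-z(y),0\}\Bigr)\,.
\end{equation}
Let $I$ be an $i$-fibre of $F$, and let $\sigma_I^2$ be the mean of
$\min\{z^2,1\}$ over $I$. Then $z\ge-C\sigma_I$ on $I$. Indeed, suppose
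that $\min_Iz=-t<0$ is attained at $y^0$. The homothety with center $y^0$
and ratio $\frac13$ maps $I\cap\{z\le t/2\}$ into $I\cap\{z\le-t/2\}$. So
$|z|\ge t/2$ on a fraction at least $3^{-\dim I}$ of $I$. As $t\le1$, we
get $t\le C\sigma_I$.

The affine function $1-y\cdot o_{F'}$ is nonnegative on $I$, and it is
not identically zero there because $F'\ne F$. Only finitely many pairs of
a fibre and such a function can occur. Hence, for every $t\ge0$, the
function is at most $t$ on a fraction at most $Ct$ of $I$. The mean of
$\sigma_I$ over the fibres is at most $\sigma_F\le D_i$. It follows that,
for given $F$ and $F'$, \eqref{eq:layer} holds on a fraction at most
$CD_i/\sqrt n$ of $F$. Since $\Lambda\le D_i$, class (c) contributes to
the mean over $F$ at most
\[
\frac C{\sqrt n}\sum_{i:\,a_i\le3}D_i^2\le C\sqrt n\,(\sigma^2+\sigma_F^2)\,.
\]
Its total contribution is at most $C\sqrt n\,\sigma^2$, and
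\eqref{eq:shell} is proved.
\end{proof}

We measure the distance from $w$ to $\hat w$ by
\[
X=\int_0^{\lambda(1)}\av\Theta\,d\lambda\,.
\]
Assume $w\ne\hat w$. Then $0<X\le2\lambda(1)$, and
$\int\sigma^2d\lambda\le144X$ by \eqref{eq:g}. The numbers $\tau$ and $s$
are not controlled by $\Theta$ on a single shell. We control them by
using that large values of $w$ persist on the outer shells. We leave out
the core $\lambda<\lambda_1$, where
\[
\lambda_1=\frac X{\sqrt n}<\lambda(1)\,.
\]

\begin{proposition}
\label{pr:tail}
One has
\[
\int_{\lambda_1}^{\lambda(1)}\tau\,d\lambda\le CX\ln n\,,\qquad
\int_{\lambda_1}^{\lambda(1)}\left(\frac{4s}n-\frac\omega{20}\right)_+d\lambda\le\frac{CX}n\,.
\]
\end{proposition}

\begin{proof}
The set $T_i$ is convex and contains the origin, so
$A_i(\rho)=\max_{\rho T_i}w$ is nondecreasing. We have
$a_i=(A_i-W)_+/L$. Put $Y_i=3\int_0^{\lambda(1)}\min\{a_i,1\}^2d\lambda$.
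By Proposition~\ref{pr:test}(ii), $\sum_iY_i\le CnX$. We claim that
\begin{equation}
\label{eq:Y}
a_i(\rho)>3\quad\Longrightarrow\quad a_i(\rho)\lambda(\rho)\le Y_i\,.
\end{equation}
Let $a=a_i(\rho)>3$. The function $A_i+L-W$ is nondecreasing, is at most
$H+\ell=L(1)$, and equals $(1+a)L(\rho)$ at $\rho$. So there is
$\tilde\rho\in(\rho,1)$ with $L(\tilde\rho)=\frac12(1+a)L(\rho)$. On
$[\rho,\tilde\rho]$ we have $A_i+L-W\ge2L$, that is, $a_i\ge1$. Since
$\lambda/L$ is nondecreasing,
\[
\lambda(\tilde\rho)-\lambda(\rho)\ge\tfrac12(a-1)\lambda(\rho)\ge\tfrac13a\lambda(\rho)\,.
\]
This proves \eqref{eq:Y}. It follows that $\tau\le CX/\lambda$, and that
$\tau=0$ for $\lambda\ge CnX$. Integration gives the first estimate.

By \eqref{eq:T2}, $T_i$ contains the ball of radius $\frac34$ about the
origin. Therefore
\begin{equation}
\label{eq:s}
s\le A_i(\rho/3)/L\le1+a_i\qquad\text{for every }i\,.
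\end{equation}
Averaging over $i$, we get $s\le4+C\tau\le C\sqrt n$ for
$\lambda\ge\lambda_1$. Hence the second integrand vanishes where
$\omega\ge\frac12$, that is, where $\lambda\ge2\ell$.

If $\lambda\le2\ell$, then $\rho-\rho_0\le W\le\ell$, and so
$\rho\le\frac32\rho_0$. By \eqref{eq:s}, $s\le A/L$ there, with
$A=\min_iA_i(\rho_0/2)$. The integral of $d\lambda/L$ over this range is
at most $\frac n{n-1}+\ln2<3$. So the second integral is at most $12A/n$,
and it remains to show that $A\le CX$.

On $[\rho_0/2,\rho_0]$ all the $a_i$ are at least $A/\ell$. If $A>3\ell$,
then \eqref{eq:Y} at $\rho_0$ gives $A\le Y_i$ for all $i$, and so
$A\le CX$. If $A\le3\ell$, then Proposition~\ref{pr:test}(ii) with $j=1$
gives $A/\ell\le C\av\zeta\le C\av\Theta$ on $[\rho_0/2,\rho_0)$. This
interval has $\lambda$-length at least $\ell/2$, so again $A\le CX$.
\end{proof}

We can now compare $R[w]$ with $R[\hat w]$. Take the mean of
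\eqref{eq:point} over $\partial\Omega$. By Proposition~\ref{pr:shell},
and since $g/N\le4/n$, the mean of the right-hand side is at least
\[
\av\Theta-\frac C{\sqrt n}(\sigma^2+\tau)-\left(\frac{4s}n-\frac\omega{20}\right)_+.
\]
Integrate from $\lambda_1$ to $\lambda_2<\lambda(1)$, which is permitted
because $w$ is locally Lipschitz, and let $\lambda_2\to\lambda(1)$. The
boundary terms and the core are treated as follows.
\begin{itemize}
\item At $\lambda_2$ we have $G(z)\le z\le(H-W)/L$, which tends to zero.
\item At $\lambda_1$ we have $\lambda G(z)\ge-2\lambda_1$.
\item In the core the integrand of \eqref{eq:diff} is at least
$-f(W')/(mc)\ge-2$, and the core contributes at most $2\lambda_1$ to $X$.
\end{itemize}
With \eqref{eq:diff} and Proposition~\ref{pr:tail} we obtain
\[
\frac{2\bigl(R[w]-R[\hat w]\bigr)}{n\rho_0^{n-1}}
\ge X-6\lambda_1-\frac{CX\ln n}{\sqrt n}-\frac{CX}n
\ge\left(1-\frac{C\ln n}{\sqrt n}\right)X\,.
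\]
Hence there is $n_0$, depending only on $\mathcal{P}$, such that for
$n\ge n_0$, every $H>0$ and every admissible $w\ne\hat w$,
\begin{equation}
\label{eq:stab}
R[w]-R[\hat w]\ge\tfrac14\,n\rho_0^{n-1}X>0\,.
\end{equation}
Given a finite family of circumscribed polytopes, we apply this to its
balanced members. Together with Proposition~\ref{pr:nec}, it proves our
main result.

\begin{theorem}
\label{th:main}
For every finite family of circumscribed polytopes there exists $n_0$
with the following property. If $\Omega$ is a product of members of the
family, repetitions allowed, and has dimension $n\ge n_0$, then the
following are equivalent:
\begin{itemize}
\item[(i)] Newton's body $\hat w$ is a minimizer of the convex problem
\eqref{eq:P} for some $H>0$;
\item[(ii)] $\Omega$ is balanced;
\item[(iii)] for every $H>0$, Newton's body $\hat w$ is the unique
minimizer of \eqref{eq:P}, and the least resistance is \eqref{eq:value}.
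\end{itemize}
In particular, there is an absolute constant $n_0$ such that, for all
$n\ge n_0$ and all $H>0$, the unique convex body of least resistance over
the cube $[-1,1]^n$ is $\hat w(x)=W(\max_j|x_j|)$, with $W$ given by
\eqref{eq:newton}--\eqref{eq:slope}.
\end{theorem}

\begin{remark}
Let $\Omega$ satisfy (iii). Letting $H\to\infty$ and using
\eqref{eq:limit}, we find that every convex function $w$ with
$0\le w\le1$ satisfies
\[
\frac1{|\Omega|}\int_\Omega\frac{dx}{|\nabla w|^2}\ge\frac{27n}{(n+2)^3}\,,
\]
with equality for $w=\|x\|^{(n+2)/3}$. This solves, for these bases, the
problem of infinite height posed in \cite{LWZ}. By \S\ref{sec:low}, the
same inequality is false on the cube for $2\le n\le7$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusion}

Over the cube, the best body with homothetic sections is optimal among
all convex bodies, at every height, when $d=2$. This is false for
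$3\le d\le8$, and true again for all large $d$. In large dimension the
minimizer is unique, so there is no breaking of symmetry, and it is
stable in the sense of \eqref{eq:stab}. The same holds over all
high-dimensional products of given balanced polytopes, for example over
high powers of any regular polygon. It never holds over a circumscribed
polytope that is not balanced.

We have not determined the critical dimension. The constant $n_0$ can be
computed from the proof, but it is very large. For the cube the form
\eqref{eq:Q} is positive for all $n\ge8$, and we do not know whether
Newton's body is optimal at every height for all $d\ge9$. Our method does
not apply to the three-dimensional problem over the disc.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{thebibliography}{99}

\bibitem{BDG} E. Bombieri, E. De Giorgi, E. Giusti.
Minimal cones and the Bernstein problem,
Invent. Math., Vol.~7, pp.~243--268, 1969.

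\bibitem{BrFK} F. Brock, V. Ferone, B. Kawohl.
A symmetry problem in the calculus of variations,
Calc. Var. Partial Differential Equations, Vol.~4, pp.~593--599, 1996.

\bibitem{B} G. Buttazzo.
The problem of minimal resistance, old and new, arXiv:2511.01041, 2025.

\bibitem{BFK} G. Buttazzo, V. Ferone, B. Kawohl.
Minimum problems over sets of concave functions and related questions,
Math. Nachr., Vol.~173, pp.~71--89, 1995.

\bibitem{BK} G. Buttazzo, B. Kawohl.
On Newton's problem of minimal resistance,
Math. Intelligencer, Vol.~15, No.~4, pp.~7--12, 1993.

\bibitem{LO} T. Lachand-Robert, \'E. Oudet.
Minimizing within convex bodies using a convex hull method,
SIAM J. Optim., Vol.~16, pp.~368--379, 2005.

\bibitem{LP} T. Lachand-Robert, M. A. Peletier.
Newton's problem of the body of minimal resistance in the class of
convex developable functions, Math. Nachr., Vol.~226, pp.~153--176, 2001.

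\bibitem{LWZ} L. Lokutsievskiy, G. Wachsmuth, M. Zelikin.
Non-optimality of conical parts for Newton's problem of minimal
resistance in the class of convex bodies and the limiting case of
infinite height, arXiv:2009.12128, 2020.

\bibitem{LZ} L. V. Lokutsievskiy, M. I. Zelikin.
The analytical solution of Newton's aerodynamic problem in the class of
bodies with vertical plane of symmetry and developable side boundary,
ESAIM Control Optim. Calc. Var., Vol.~26, Art.~15, 2020.

\bibitem{LV} L. Lov\'asz, S. Vempala.
The geometry of logconcave functions and sampling algorithms,
Random Structures Algorithms, Vol.~30, pp.~307--358, 2007.

\bibitem{M} A. Miele (ed.).
Theory of optimum aerodynamic shapes, Academic Press, New York, 1965.

\bibitem{P1} A. Plakhov.
A note on Newton's problem of minimal resistance for convex bodies,
arXiv:1908.01042, 2019.

\bibitem{P2} A. Plakhov.
A solution to Newton's least resistance problem is uniquely defined by
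its singular set, arXiv:2109.14207, 2021.

\bibitem{PP} A. Plakhov, V. Protasov.
Local minima in Newton's aerodynamical problem and inequalities between
norms of partial derivatives, arXiv:2405.05415, 2024.

\bibitem{ST} C. J. Silva, D. F. M. Torres.
Two-dimensional Newton's problem of minimal resistance,
Control Cybernet., Vol.~35, pp.~965--975, 2006.

\bibitem{S} J. Simons.
Minimal varieties in Riemannian manifolds,
Ann. of Math., Vol.~88, pp.~62--105, 1968.

\bibitem{TP} D. F. M. Torres, A. Yu. Plakhov.
Optimal control of Newton-type problems of minimal resistance,
Rend. Semin. Mat. Univ. Politec. Torino, Vol.~64, No.~1, pp.~79--95, 2006.

\bibitem{W} G. Wachsmuth.
The numerical solution of Newton's problem of least resistance,
Math. Program., Vol.~147, pp.~331--350, 2014.

\end{thebibliography}
\end{document}
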